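# One-bit Circumnavigation by Detuned Unicycles in Time-varying Graphs under Limited Target Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider unicycles with possibly different constant speeds that must circle a stationary target sensed by only some of them. Each agent receives a single bit: whether anything it senses, teammate or target, lies ahead of it. It sends no messages, stores no measurements, and turns slightly harder when nothing is ahead. We show that this suffices when the nominal turn rates are slightly detuned. The interaction graph may be directed and may switch with no dwell time, provided that it is uniformly connected to the target on average and does not depend on the states or the detunings. With a gain and detunings that decay on a shared clock, and for almost every choice of detunings, every solution converges to concentric circles about the target at the prescribed common rate. With constant parameters, convergence is semi-global and practical under a dwell time. These two results treat the agents as points. For disks whose final circles are more than one disk diameter apart, a scheduled version also avoids all collisions. It does so with probability arbitrarily close to one, from all initial states in a prescribed bounded region whose straight-line courses are conflict-free. Relative phases are not regulated.

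## I. Introduction

In cooperative circumnavigation, a group of vehicles has to settle on circles around a target. The task is hardest when the vehicles cannot change speed and most of them never see the target. They must then recover its position from the motion of teammates who are themselves still searching for it.

Circular formations of constant-speed unicycles have been obtained by cyclic pursuit [2] and by driving the centres of the turning circles to consensus [3], also for unequal speeds [4]. On directed time-varying graphs, the laws of [5] use relative poses together with communicated consensus variables. Vision-based laws for identical agents on undirected graphs appear in [6]. In the bearing-only enclosing law of [7], the agents measure the bearing of the target itself.

Singh, Tripathy and Jain [1] ask for one framework that combines angular sensing, unequal speeds, limited target information, a changing graph and collision avoidance. Each of their followers measures three real angles and knows the orbit radius of its neighbour. This determines the neighbour's full relative pose. They prove convergence on the whole admissible domain for followers of a leader, and local convergence for followers further down the graph. The graph may switch finitely often, and separation is certified between a follower and its neighbour. Two questions remain. How much must a follower measure? Can the group converge from every initial state while the graph keeps changing?

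Work on minimal sensing suggests that little may be needed. Binary sensors that select between two motions are used for aggregation in [8], although no such controller aggregates every number of identical colliding robots from every state [9]. Dovrat and Bruckstein [10] steer identical constant-speed unicycles with a sector sensor and two turning radii. They analyse an agent near a beacon and the cohesion of groups. Barel *et al.* [11] gather agents with a half-plane bit, using the ability to stop and to jump to random headings. Our sensor follows [11] and our two-rate steering follows [10]. To our knowledge, such a bit has not been shown to carry the exact position of a target through a directed network. The contributions are as follows.

1. *Consensus from one bit:* Averaged over all headings, the law is exactly a consensus protocol for the turn centres, with positive state-dependent weights (Lemma 3). The agents need not know whom they see or how fast anyone moves.
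2. *Global convergence without dwell time:* For every measurable graph signal that is fixed in advance and uniformly connected to the target, and for almost every choice of decaying detunings, all solutions converge (Theorem 1).
3. *A time-invariant law:* Two constant turn rates per agent give semi-global practical convergence, provided that the nominal rates are rationally independent. The switching may depend on the state if it has a sufficient dwell time (Theorem 2).
4. *Separation of all pairs:* Suppose that the final circles are separated and that the initial states are bounded and conflict-free. A schedule for the same law then gives convergence without any collision, with probability arbitrarily close to one (Theorem 3).

These results have a price. Unlike [1], we do not lock the relative phases, and the convergence rate proved in Theorem 1 is a small power of time.

Section II collects the background, and Section III states the problem. Section IV presents the law and its averaged form. Sections V and VI treat convergence and collision avoidance, and Section VII concludes.

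## II. Preliminaries

*Notations:* The plane is identified with $\mathbb C$, $\iota$ is the imaginary unit, and $\langle x,y\rangle:=\operatorname{Re}(x\bar y)$. We write $\mathbb T^n:=(\mathbb R/2\pi\mathbb Z)^n$. A *box* $Q\subseteq\mathbb T^n$ is a product of arcs, and $|Q|$ is its normalised volume. The letter $C$ denotes constants that may change from line to line.

*Graph theory:* An edge $(i,j)$ means that $i$ senses $j$, and $j$ is then an out-neighbour of $i$. The edge *leaves* a set $\mathcal S$ if $i\in\mathcal S$ and $j\notin\mathcal S$.

*Discrepancy:* For a Borel measure $\nu$ on $\mathbb T^n$ of mass $f\le1$, let
$$\Delta(\nu):=\sup_Q\big|\nu(Q)-f|Q|\big|,\qquad \hat\nu(w):=\int e^{\iota w\cdot\theta}\,d\nu(\theta),\quad w\in\mathbb Z^n .$$
The discrepancy $\Delta(\nu)$ is at most $1$ and is invariant under translations of $\nu$.

**Lemma 1** (Erdős–Turán–Koksma [12, Thm. 1.21]). There is a constant $C_n$ such that, for every such $\nu$ and every integer $K\ge1$,
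$$\Delta(\nu)\le C_n\Big(\frac1K+\sum_{0<\|w\|_\infty\le K}\frac{|\hat\nu(w)|}{\prod_j\max\{1,|w_j|\}}\Big).$$

The cited statement concerns finite point sets. The form above follows by applying it to independent samples from $\nu/f$ and using the strong law of large numbers.

## III. System model and problem formulation

### A. Agent model

The target is node $0$ and rests at $P_0=0$. Agent $i\in\mathcal V:=\{1,\dots,n\}$ has position $P_i$, heading $\gamma_i$ and constant speed $v_i>0$, and obeys
$$\dot P_i=v_i\mathbf n_i,\qquad \mathbf n_i:=e^{\iota\gamma_i},\qquad \dot\gamma_i=u_i. \tag{1}$$
The desired angular rate is $\bar\omega>0$, so the desired radius is $R_i:=v_i/\bar\omega$. Let $r_i:=|P_i|$. The agents are points in Sections IV and V, and disks of radius $R_s$ in Section VI.

### B. Sensing model

At time $t$, agent $i$ senses a set $\mathcal N_i(t)\subseteq\{0,\dots,n\}\setminus\{i\}$, which may be empty. The leaders are the agents that currently sense node $0$. Node $j$ is behind agent $i$ when $X_{ij}:=\langle P_i-P_j,\mathbf n_i\rangle$ is positive, and ahead of it when $X_{ij}$ is negative. The only measurement of agent $i$ is
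$$\sigma_i=\begin{cases}1,& X_{ij}>0\ \text{ for all } j\in\mathcal N_i(t),\\ 0,& X_{ij}<0\ \text{ for some } j\in\mathcal N_i(t).\end{cases} \tag{2}$$
In the remaining borderline case, $\sigma_i$ may take any value in $[0,1]$. An agent cannot count its out-neighbours or tell the target from a teammate.

### C. Interaction graph

The sets $\mathcal N_i(t)$ are measurable in $t$ and define a directed graph $\mathcal G(t)$ on $\{0,\dots,n\}$.

**Assumption 1** (Connectivity on average). There are $T,\delta>0$ such that, for every nonempty $\mathcal S\subseteq\mathcal V$ and every $t$, the instants in $[t,t+T]$ at which some edge leaves $\mathcal S$ have measure at least $\delta T$.

This holds with $\delta=1$ if every agent always has a directed path to the target. It also holds for many signals in which no such path ever exists at a single instant.

**Assumption 2** (Exogenous switching). The signal $\mathcal G(\cdot)$ does not depend on the states or on the detunings $b_i$ introduced in Section V. It is unknown to the agents.

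**Problem 1.** Design $u_i=u_i(t,\sigma_i)$ and give conditions under which:

- (P1) $r_i(t)\to R_i$ and $u_i(t)\to\bar\omega$ for every $i\in\mathcal V$;
- (P2) $|P_i(t)-P_j(t)|>2R_s$ for all $t\ge0$ and all distinct $i,j\in\mathcal V$.

## IV. Guidance law

### A. Guidance law design

Leaders and followers apply the same rule,
$$u_i=\omega_i(t)+k(t)\,\sigma_i. \tag{3}$$
In this section, the nominal rates $\omega_i>0$ are continuously differentiable and the gain $k>0$ is continuous and bounded. The nominal radii $\rho_i:=v_i/\omega_i$ lie in a fixed interval $[\rho_-,\rho_+]$ with $\rho_->0$.

A solution is an absolutely continuous trajectory that satisfies eqns. (1)–(3) almost everywhere. This differential inclusion is bounded, convex-valued, upper semicontinuous in the state and measurable in time. Solutions therefore exist for all future times [13]. Our results hold for every solution, including sliding ones.

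### B. Turn centre

As in [1], [3], we work with the centres of the nominal turning circles. Let
$$c_i:=P_i+\iota\rho_i\mathbf n_i,\qquad c_0:=0,\quad\rho_0:=0,\qquad M:=\max_i|c_i|.$$

**Lemma 2** (Turn centre). Along every solution, $|r_i-\rho_i|\le M$ and
$$\dot c_i=-k\rho_i\sigma_i\mathbf n_i+\iota\dot\rho_i\mathbf n_i,\qquad X_{ij}=\langle c_i-c_j,\mathbf n_i\rangle-\rho_j\sin(\gamma_j-\gamma_i), \tag{4}$$
where the last term is zero for $j=0$.

*Proof.* The first claim follows from $|P_i-c_i|=\rho_i$. Differentiation gives $\dot c_i=(v_i-\rho_iu_i+\iota\dot\rho_i)\mathbf n_i$, and $v_i=\rho_i\omega_i$. Finally, substitute $P_j=c_j-\iota\rho_j\mathbf n_j$ into $X_{ij}$ and use $\langle\iota\mathbf n_j,\mathbf n_i\rangle=-\sin(\gamma_j-\gamma_i)$. ∎

By eqn. (4), the bit compares one component of $c_i-c_j$ with a sinusoid of unknown amplitude. If the nominal rates differ, this sinusoid sweeps through its range and acts as a dither [14].

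### C. Mean drift

Let $\Psi_j(y)$ be the fraction of angles $\varphi$ for which $\rho_j\sin\varphi<y$. Thus $\Psi_0(y)=\mathbf 1\{y>0\}$. For $j\ge1$, the function $\Psi_j$ is continuous and
$$\Psi_j(y)=\tfrac12+\tfrac1\pi\arcsin(y/\rho_j),\qquad |y|\le\rho_j .$$
Hold the centres fixed and suppose that agent $i$ senses the set $N$. The mean of $-\sigma_i\mathbf n_i$ over independent uniform headings is then
$$F_{i,N}:=-\frac1{2\pi}\int_0^{2\pi}e^{\iota\gamma}\prod_{j\in N}\Psi_j\big(\langle c_i-c_j,e^{\iota\gamma}\rangle\big)\,d\gamma . \tag{5}$$
The bit merges all out-neighbours into one reading. The next lemma shows that its mean nevertheless contains a separate attraction towards each of them.

**Lemma 3** (Consensus form). If $c_i\ne0$, then
$$F_{i,N}=\sum_{j\in N}\kappa_{ij}^N\,(c_j-c_i), \tag{6}$$
where $0\le\kappa^N_{ij}\le1/(\pi\rho_-)$ for $j\ge1$ and $0\le\kappa^N_{i0}\le1/(\pi|c_i|)$. For every $D>0$ there is $\kappa_D>0$, depending only on $n$, $\rho_\pm$ and $D$, such that all these weights are at least $\kappa_D$ whenever $M\le D$.

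*Proof.* Let $d_j:=c_i-c_j$ and
$$\Phi(x):=\prod_{j\in N\setminus\{0\}}\Psi_j(\langle d_j,x\rangle).$$
Let $U$ be the unit disk if $0\notin N$, and its half $\{\langle c_i,x\rangle>0\}$ if $0\in N$. In the second case, let $J$ be the bounding diameter, whose outer normal is $-c_i/|c_i|$.

By eqn. (5), $-2\pi F_{i,N}$ is the integral of $x\Phi(x)$ over the circular part of $\partial U$, where $x$ is the outer normal. The function $\Phi$ is continuous and has an integrable gradient. The divergence theorem therefore gives eqn. (6) with
$$\kappa^N_{ij}=\frac1{2\pi}\int_U\Psi_j'(\langle d_j,x\rangle)\prod_{l\in N\setminus\{0,j\}}\Psi_l(\langle d_l,x\rangle)\,dx\quad(j\ge1),\qquad \kappa^N_{i0}=\frac1{2\pi|c_i|}\int_J\Phi .$$

The upper bound on $\kappa_{i0}^N$ follows from $\Phi\le1$. For $j\ge1$ and $d_j\neq0$, integrate along chords perpendicular to $d_j$ and use $\arcsin y\le\pi y/2$ to obtain
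$$\kappa^N_{ij}\le\frac{\Psi_j(|d_j|)-\Psi_j(-|d_j|)}{\pi|d_j|}\le\frac1{\pi\rho_j}.$$
For $d_j=0$, the same bound follows from $\Psi_j'(0)=1/(\pi\rho_j)$.

Now let $M\le D$ and $\varrho:=\min\{1,\rho_-/(4D)\}$. For $|x|\le\varrho$ we have $|\langle d_l,x\rangle|\le\rho_-/2$. Hence $\Psi_l\ge1/3$ and $\Psi_l'\ge1/(\pi\rho_+)$ there for all $l\ge1$. Restricting the integrals to $|x|\le\varrho$ gives
$$\kappa^N_{ij}\ge\frac{3^{-n}\varrho^2}{4\pi\rho_+}\quad(j\ge1),\qquad \kappa^N_{i0}\ge\frac{3^{-n}\varrho}{\pi D}.\qquad∎$$

### D. Averaging and contraction

We now compare the true motion with its mean on a time interval $B=[t',t'']$, called a *block*. Let $g:=\int_Bk\,dt$, and let $W$ be the largest total variation of a radius $\rho_j$ on $B$.

Put $\theta_j(t):=\int_0^t\omega_j$. Let $\Theta^i(t)\in\mathbb T^n$ have coordinate $\theta_i$ in position $i$ and coordinates $\theta_j-\theta_i$ in positions $j\ne i$. Define
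$$\nu_{i,N}(Q):=\frac1g\int_Bk(t)\,\mathbf 1\{\mathcal N_i(t)=N,\ \Theta^i(t)\in Q\}\,dt . \tag{7}$$
Let $f_{i,N}$ be the mass of $\nu_{i,N}$, and let $\Delta:=\max_{i,N}\Delta(\nu_{i,N})$. These quantities involve only the graph signal and the design functions.

**Lemma 4** (Averaging). There is a constant $C_1$, depending only on $n$ and $\rho_\pm$, with the following property. If $W\le g\le1$ and $|c_i(t')|\ge\sqrt g$, then
$$\Big|c_i(t'')-c_i(t')-g\rho_i\sum_Nf_{i,N}F_{i,N}\Big|\le E:=C_1\big(W+g^{3/2}+g\sqrt\Delta\big), \tag{8}$$
where $\rho_i$ and $F_{i,N}$ are evaluated at $t'$.

*Proof.* See Appendix A. ∎

The error $E$ does not grow with the distances between the agents. This is what makes a global result possible.

Call a block *regular* if its length is at least $T$, $\max_Bk\le2\min_Bk$, and $W\le g\le1$.

**Proposition 1** (Contraction). Let Assumption 1 hold. Let $B_m=[t_m,t_{m+1}]$, $m\ge m_0$, be consecutive regular blocks with gains $g_m\le\bar g$ and errors $E_m$ given by eqn. (8). In the sums and products below, all indices are at least $m_0$.

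(a) There is $g_*>0$, depending only on $n$ and $\rho_\pm$, such that $\bar g\le g_*$ implies
$$M(t)\le M(t_{m_0})+3\sqrt{\bar g}+\sum_{l<m}E_l,\qquad t\in B_m .$$

(b) For every $D>0$ there are $\lambda>0$ and $g_D\in(0,g_*]$, with $\lambda g_D<1$, that depend only on $n,\rho_\pm,\delta$ and $D$ and have the following property. If $\bar g\le g_D$ and $M(t_l)\le D$ for $m_0\le l<m$, then for $t\in B_m$,
$$M(t)\le3\sqrt{\bar g}+2M(t_{m_0})\prod_{l<m}(1-\lambda g_l)+2\sum_{l<m}E_l\prod_{l<l'<m}(1-\lambda g_{l'}).$$

*Proof.* See Appendix B. ∎

## V. Convergence in time-varying graphs

### A. Global convergence without dwell time

It remains to make $\Delta$ small. Fast switching can resonate with the rotation, for example by showing a neighbour only at certain headings. We show that a given graph signal can do so only for a null set of detunings. Let
$$\omega_i(t)=\bar\omega+b_i(1+t)^{-p},\qquad k(t)=k_0(1+t)^{-q}, \tag{9}$$
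where $b\in\mathcal B:=(-\bar\omega/2,\bar\omega/2)^n$, $k_0>0$, and
$$0<p<1,\qquad\frac{6+p}7<q<1,\qquad0<\mu<\min\Big\{p,\frac{7q-p-6}6\Big\}. \tag{10}$$
For instance, $p=0.1$ and $q=0.96$ allow every $\mu<0.1$. If $k_0\le\bar\omega/2$, then $\bar\omega/2<u_i<2\bar\omega$. The design uses no knowledge of $n$, the speeds, the graph or the initial state.

**Theorem 1** (Global one-bit circumnavigation). Let the graph signal satisfy Assumptions 1 and 2, and let all agents apply eqns. (3) and (9) with exponents as in eqn. (10). For almost every $b\in\mathcal B$, every solution, from every initial state and initial time, satisfies
$$|c_i(t)|+|r_i(t)-R_i|+|u_i(t)-\bar\omega|=O(t^{-\mu}),\qquad i\in\mathcal V .$$
In particular, (P1) holds with probability one if each agent draws its $b_i$ independently and uniformly.

*Proof.* We may take $\rho_-=\frac23\min_iR_i$ and $\rho_+=2\max_iR_i$.

*Step 1: Blocks.* By eqn. (10), $\beta:=(q-p)/3$ is positive. Define
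$$s_0:=1,\qquad s_{m+1}:=s_m+s_m^{q-\beta},\qquad t_m:=s_m-1 .$$
Then $s_{m+1}\le2s_m$, and on $B_m=[t_m,t_{m+1}]$,
$$\tfrac12k_0s_m^{-\beta}\le g_m\le k_0s_m^{-\beta},\qquad W_m\le Cs_m^{q-\beta-p-1}. \tag{11}$$
Since $W_m/g_m\to0$, all blocks beyond an index independent of $b$ are regular. Comparison with $\int_1^\infty s^{-a}(1+\log s)^n\,ds$ gives
$$\sum_ms_m^{q-\beta-a}(1+\log s_m)^n<\infty\qquad\text{for every }a>1. \tag{12}$$

*Step 2: Discrepancy.* Fix $m$, $i$, $N$ and $w\ne0$. We have $w\cdot\Theta^i=w'\cdot\theta$ for a nonzero integer vector $w'$. Choose $l$ with $w'_l\neq0$. Note that $\theta_j=\bar\omega t+b_j\xi(t)$, where $\xi(0)=0$ and $\dot\xi=(1+t)^{-p}$.

Fix all detunings except $b_l$, and use $\xi$ as the integration variable in eqn. (7). Then
$$\hat\nu_{i,N}(w)=\int_{\xi(B_m)}\psi(\xi)\,e^{\iota w_l'b_l\xi}\,d\xi,\qquad|\psi|\le\frac k{g_m\dot\xi}.$$
By Assumption 2, $\psi$ does not depend on $b_l$. Plancherel's theorem and eqn. (11) give
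$$\int_{\mathbb R}|\hat\nu_{i,N}(w)|^2\,db_l\le\frac{2\pi}{g_m^2}\int_{B_m}\frac{k^2}{\dot\xi}\,dt\le\frac{2\pi}{g_m}\max_{B_m}\frac k{\dot\xi}\le4\pi s_m^{-2\beta}.$$

Let $\mathbb E$ denote the mean over $b\in\mathcal B$. By the Cauchy–Schwarz inequality, $\mathbb E|\hat\nu_{i,N}(w)|\le Cs_m^{-\beta}$. Apply Lemma 1 with $K=\lceil s_m\rceil$ and sum over the finitely many pairs $(i,N)$. This gives
$$\mathbb E\Delta_m\le Cs_m^{-\beta}(1+\log s_m)^n .$$
By Jensen's inequality and eqns. (8) and (11),
$$\mathbb E\,E_m\le Cs_m^{q-\beta}\Big(s_m^{-1-p}+s_m^{-q-\beta/2}(1+\log s_m)^{n}\Big).$$
By eqn. (10), both $1+p-\mu$ and $q+\beta/2-\mu$ exceed $1$. Hence eqn. (12) yields
$$Z:=\sum_ms_m^\mu E_m,\qquad\mathbb EZ\le C_2, \tag{13}$$
with $C_2$ independent of the graph signal. Thus $Z<\infty$ for almost every $b$. For such $b$,
$$\sum_{l\ge m}E_l\le Zs_m^{-\mu}\qquad\text{for all }m .$$

*Step 3: Convergence.* Fix such a $b$ and any solution. Proposition 1(a), applied from a sufficiently late block, shows that $M$ is bounded by some $D$.

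For large $t$, let $t\in B_m$ and choose $m_0$ with $(1+t)/8\le s_{m_0}\le(1+t)/4$. Since $s_m\ge(1+t)/2$, we have $\sum_{m_0\le l<m}g_l\ge c\,t^{1-q}$ for a constant $c>0$. Proposition 1(b) gives
$$M(t)\le Ct^{-\beta/2}+2De^{-\lambda ct^{1-q}}+CZt^{-\mu}.$$
As $\mu<\beta/2$, this is $O(t^{-\mu})$. The theorem follows from Lemma 2, because $\rho_i-R_i$ and $u_i-\bar\omega$ are $O(t^{-p})$. ∎

The bound in eqn. (13) holds uniformly over graph signals. It therefore also controls the transient, as Section VI requires.

**Corollary 1** (Uniform transient). Let $b$ be uniform on $\mathcal B$, and fix $T,\delta,D,\eta,\varepsilon>0$. There are arbitrarily large times $t_a<t_b$, independent of $b$ and of the graph signal, with the following property. For each signal satisfying Assumptions 1 and 2 with these $T$ and $\delta$, with probability at least $1-\varepsilon$, every solution of eqns. (1)–(3), (9) with $M(t_a)\le D$ satisfies
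$$M(t)\le M(t_a)+\eta\quad(t\ge t_a),\qquad M(t)\le\eta\quad(t\ge t_b).$$

*Proof.* By Markov's inequality, $Z\le C_2/\varepsilon$ with probability at least $1-\varepsilon$. Choose $t_a=t_{m_0}$ so late that all later blocks are regular and $\bar g:=k_0s_{m_0}^{-\beta}$ satisfies
$$\bar g\le g_{D+\eta},\qquad3\sqrt{\bar g}+2(C_2/\varepsilon)s_{m_0}^{-\mu}\le\eta/2 .$$
Proposition 1(a) gives the first bound. Proposition 1(b) gives the second as soon as $2D\prod_l(1-\lambda g_l)\le\eta/2$. This happens at a fixed time, since $\sum_lg_l=\infty$. ∎

**Remark 1** (Finitely many switches). There are only finitely many constant graphs, so almost every $b$ works for all of them at once. Theorem 1 therefore covers every signal that is eventually constant with paths from all agents to the target, even if its switches depend on the state. This is the switching regime of [1], here with global convergence at every depth of the graph.

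**Remark 2** (Role of the hypotheses). On a constant graph, Assumption 1 is necessary. The agents without a path to the target form a set that no edge leaves, so their motion can be translated arbitrarily.

Detuning cannot be dropped from the law either. Take $b=0$ and three agents of equal speed that sense one another. Place them $120^\circ$ apart on a common nominal circle with any centre. Each always has a teammate ahead, so $\sigma_i\equiv0$ and the centre never moves, even if all three sense the target. The same holds on an open set of nearby initial states.

### B. A time-invariant law

With constant $\omega_i$ and $k$, each agent switches between two fixed turn rates and needs no clock. The rates $\omega_i$ can be chosen arbitrarily close to $\bar\omega$. Assumption 2 is not needed in the next result.

**Theorem 2** (Constant parameters). Let $\omega_1,\dots,\omega_n>0$ be constant and linearly independent over $\mathbb Q$. For all $D,\eta,\delta>0$ there are $\lambda,\tau>0$, and for every $T$ there is $k^*>0$, such that the following holds. Suppose that:

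- $k\in(0,k^*]$ is constant;
- Assumption 1 holds with these $T$ and $\delta$;
- consecutive switches of the graph, which may depend on the state, are at least $\tau$ apart.

Then every solution with $M(0)\le D$ satisfies
$$M(t)\le\min\{1,2e^{-\lambda kt}\}\,M(0)+\eta,\qquad t\ge0. \tag{14}$$

*Proof.* Take $\lambda$ and $g_{D'}$ from Proposition 1(b) with $D':=2D+\eta$. Fix a small $g\le\min\{1,g_{D'}\}$, and use blocks of length $L=g/k$ starting at $t=0$. On these blocks $W=0$.

Each block splits into at most $L/\tau+2$ intervals on which the graph is constant. With $w'$ as in the proof of Theorem 1, integration over these intervals gives
$$|\hat\nu_{i,N}(w)|\le\frac2{|w'\cdot(\omega_1,\dots,\omega_n)|}\Big(\frac1\tau+\frac2L\Big).$$
The denominator is nonzero by rational independence. In Lemma 1, first choose $K\ge2C_n/g$. Then choose $\tau$ large and $k^*$ small, so that $\Delta\le g$ and $L\ge T$. All blocks are then regular, and $E_m\le2C_1g^{3/2}$.

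As long as $M(t_l)\le D'$ at the earlier block times, Proposition 1(b) gives
$$M(t)\le2M(0)e^{\lambda g-\lambda kt}+(3+4C_1/\lambda)\sqrt g .$$
For small $g$, this is at most $2M(0)e^{-\lambda kt}+\eta\le D'$. By induction, the bound holds for all $t$.

For $\lambda kt\le\log2$, at most $(\log 2)/(\lambda g)$ blocks have elapsed. Proposition 1(a) then gives $M(t)\le M(0)+(3+2C_1/\lambda)\sqrt g\le M(0)+\eta$. The two bounds together give eqn. (14). ∎

## VI. Collision avoidance

The agents are now disks of radius $R_s$. By Lemma 2,
$$|P_i-P_j|\ge|\rho_i-\rho_j|-2M. \tag{15}$$
In Theorem 2, therefore, (P2) holds whenever $|\rho_i-\rho_j|>2(M(0)+\eta+R_s)$ for all $i\ne j$. This includes pairs that never sense each other.

To handle widely scattered agents, we let the centres converge on large circles and shrink the circles afterwards. Following the usage of [15], call an initial state *conflict-free* if
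$$\big|P_i(0)-P_j(0)+t\big(v_i\mathbf n_i(0)-v_j\mathbf n_j(0)\big)\big|>2R_s\qquad\text{for all }t\ge0,\ i\ne j .$$

**Theorem 3** (Circumnavigation with separation of all pairs). Suppose that $|R_i-R_j|>2R_s$ for all $i\ne j$, and fix $T,\delta,D,\varepsilon>0$. Let $b$ be uniform on $\mathcal B$. There are piecewise continuous functions $\Omega,e,k$ of time such that the law in eqn. (3) with $\omega_i(t)=\Omega(t)+b_ie(t)$ has the following properties.

(a) The inputs satisfy $0\le u_i\le2\bar\omega$.

(b) For each graph signal satisfying Assumptions 1 and 2 with these $T$ and $\delta$, with probability at least $1-\varepsilon$, every solution from every conflict-free initial state with $\max_ir_i(0)\le D$ satisfies both (P1) and (P2).

*Proof.* Let $\upsilon:=\min_{i\ne j}|v_i-v_j|>0$. Choose $\eta\in(0,D]$ and $\Lambda\ge2/\bar\omega$ such that
$$|R_i-R_j|>2R_s+10\eta\quad(i\neq j),\qquad\Lambda\upsilon>8D+4R_s .$$
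The schedule has four stages. Changing the nominal radius of an agent by some amount moves its turn centre by the same amount.

*Stage 1: Expansion.* Set $k=e=0$. All agents move straight for time $\Lambda/2$ and then turn at rate $8/(3\Lambda)$. Thus
$$P_i(t)=P_i(0)+v_i\mathbf n_i(0)\,\Gamma(t)$$
for one unit-speed curve $\Gamma$ with $\Gamma(0)=0$. Its circular part has radius $3\Lambda/8$ and a centre at distance $5\Lambda/8$ from $0$. Hence $|\Gamma|$ increases until $\Gamma$ is tangent, anticlockwise, to the circle $|\Gamma|=\Lambda$. The stage ends there.

The straight part is safe by hypothesis. On the circular part,
$$|P_i-P_j|\ge\upsilon\Lambda/2-2D>2R_s .$$
At the end, the turn centre of agent $i$ for the rate $1/\Lambda$ is $P_i(0)$.

*Stage 2: Convergence on large circles.* Use eqn. (9) with $1/\Lambda$ in place of $\bar\omega$, with detunings $b_i/(\Lambda\bar\omega)$ and $k_0=1/(2\Lambda)$. Run it, after a time shift, over an interval $[t_a,t_b]$ given by Corollary 1 for $(2D,\eta,\varepsilon/2)$. Take $t_a$ so large that $|\rho_i-v_i\Lambda|\le\eta$ throughout, for every $b$.

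Initially $M\le D+\eta\le2D$. With probability at least $1-\varepsilon/2$, we have $M\le2D+\eta$ throughout the stage and $M\le\eta$ at its end. By eqn. (15),
$$|P_i-P_j|\ge\Lambda\upsilon-4D-4\eta>2R_s .$$
At the end, the turn centres $c_i^*$ for the common rate $1/\Lambda$ satisfy $|c_i^*|\le2\eta$.

*Stage 3: Contraction.* Set $k=e=0$. All agents make a half turn at rate $2/(\Lambda+1/\bar\omega)$. During this turn, $|P_i-c_i^*|=v_ia(t)$ for one function $a$ that decreases from $\Lambda$ to $1/\bar\omega$. Hence
$$|P_i-P_j|\ge|R_i-R_j|-4\eta>2R_s .$$
Each agent ends tangent, anticlockwise, to the circle of radius $R_i$ about $c_i^*$.

*Stage 4: Exact convergence.* Use eqn. (9) with $k_0=\bar\omega/2$. Start it, after a time shift, at a time $t_a'$ given by Corollary 1 for $(3\eta,\eta,\varepsilon/2)$. Take $t_a'$ so large that $|\rho_i-R_i|\le\eta$ thereafter.

Initially $M\le3\eta$. With probability at least $1-\varepsilon/2$, we have $M\le4\eta$ for all later times. By eqn. (15),
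$$|P_i-P_j|\ge|R_i-R_j|-10\eta>2R_s .$$
Theorem 1 gives (P1) almost surely.

The durations of the stages do not depend on $b$. The time-shifted graph signals therefore satisfy Assumptions 1 and 2, as Stages 2 and 4 require. A union bound gives (b), and (a) follows from the rates listed in the four stages. ∎

The schedule is the same for all agents apart from $b_i$, and it depends on $n$, the speeds, $\bar\omega$, $R_s$ and the constants in the theorem. It takes the agents to distances of order $\Lambda\max_iv_i$, and Assumption 1 must hold during this excursion.

**Remark 3** (Small corrections cannot ensure safety). Suppose that $R_i\ne R_j$ and that both inputs stay within $\bar\omega R_s/(\pi^2(R_i+R_j))$ of $\bar\omega$. Define the turn centres with the fixed radii $R_i$ and $R_j$. Suppose that the two turning circles start outside one another and that both centres converge to the target. At some instant we then have
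$$|c_i-c_j|=|(P_i-c_i)-(P_j-c_j)| .$$
Turning at exactly $\bar\omega$ from that instant would bring $P_i$ and $P_j$ together within one period. Over that period, the true paths deviate from this motion by at most $2R_s$ in total, so the disks collide. Thus no law with such small corrections can give both convergence of the centres and (P2) from these states, whatever it measures. Theorem 3 uses larger departures from $\bar\omega$.

## VII. Conclusion

One anonymous bit per agent is enough to carry the position of a target through a directed network of constant-speed unicycles. Under exogenous switching that is connected on average, almost every choice of decaying detunings gives global convergence with no dwell time. Constant parameters give semi-global practical convergence under a dwell time. With separated final circles and bounded conflict-free initial states, a schedule adds collision avoidance for all pairs with high probability.

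Regulation of the relative phases, collision avoidance for equal speeds, and fast state-dependent switching, such as that caused by a limited sensing range, remain open for this sensor.

## Appendix

### A. Proof of Lemma 4

Constants in this proof depend only on $n$ and $\rho_\pm$. By eqn. (4), every centre moves by at most $(\rho_++1)g$ on $B$. Also,
$$\Big|c_i(t'')-c_i(t')+\rho_i(t')\int_Bk\sigma_i\mathbf n_i\,dt\Big|\le2W .$$
It therefore suffices to prove, for each $N$, that
$$\Big|\frac1g\int_Bk\,\mathbf 1\{\mathcal N_i=N\}\,\sigma_i\mathbf n_i\,dt+f_{i,N}F_{i,N}\Big|\le C(\sqrt g+\sqrt\Delta). \tag{16}$$
Below, $d_j:=c_i-c_j$, $\rho_j$ and $\Psi_j$ are evaluated at $t'$.

*Removing the feedback from the phases.* Let $\tilde\gamma_j(t):=\gamma_j(t')+\int_{t'}^t\omega_j$, so that $0\le\gamma_j-\tilde\gamma_j\le g$. Put $x:=\tilde\gamma_i$ and $y_j:=\tilde\gamma_j-\tilde\gamma_i$. The point with these coordinates is a fixed translate of $\Theta^i(t)$. Its distribution, weighted as in eqn. (7), thus has discrepancy at most $\Delta$.

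Let $h:=(3\rho_++4)g$. By eqn. (4),
$$\big|X_{ij}(t)-\langle d_j,e^{\iota\gamma_i(t)}\rangle+\rho_j\sin y_j(t)\big|<h, \tag{17}$$
where the sine term is again zero for $j=0$.

*Enclosing the bit between boxes.* Divide the circle into $H:=\lceil(g+\Delta)^{-1/2}\rceil+2$ equal arcs. Since $H\le4/g$, each has length at least $g$. For such an arc $I$, let $I^+$ be the closed union of $I$ and its two neighbours. Then $x\in I$ implies $\gamma_i\in I^+$.

Let $m_j^-$ and $m_j^+$ be the minimum and maximum of $\langle d_j,e^{\iota\gamma}\rangle$ on $I^+$. When $x\in I$ and $\mathcal N_i=N$, eqns. (2) and (17) give
$$\prod_{j\in N}\mathbf 1\{\rho_j\sin y_j<m_j^--h\}\ \le\ \sigma_i\ \le\ \prod_{j\in N}\mathbf 1\{\rho_j\sin y_j<m_j^++h\}.$$
This also holds in the borderline case of eqn. (2). Multiplied by $\mathbf 1\{x\in I\}$, the two sides are indicators of boxes. Their volumes are $\Pi_I^-/H$ and $\Pi_I^+/H$, where
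$$\Pi_I^\pm:=\prod_{j\in N}\Psi_j(m_j^\pm\pm h).$$
The product in eqn. (5), which we denote by $\Pi(\gamma)$, lies between $\Pi_I^-$ and $\Pi_I^+$ on $I$. Consequently,
$$\Big|\frac1g\int_Bk\,\mathbf 1\{\mathcal N_i=N,\ x\in I\}\,\sigma_i\,dt-\frac{f_{i,N}}{2\pi}\int_I\Pi\,d\gamma\Big|\le\Delta+\frac{\Pi_I^+-\Pi_I^-}H. \tag{18}$$

*Summing the gaps.* Let $\chi_j^\pm(\gamma):=\Psi_j(\langle d_j,e^{\iota\gamma}\rangle\pm h)$. Each of these functions takes values in $[0,1]$ and is monotone on two complementary half circles. Its total variation is therefore at most $2$, whatever the size of $d_j$. Its oscillations over the arcs $I^+$ sum to at most $6$.

All factors lie in $[0,1]$, so
$$\Pi_I^+-\Pi_I^-\le\sum_{j\in N}\Big(\sup_{I^+}\chi_j^+-\inf_{I^+}\chi_j^-\Big).$$
It follows that
$$\frac1H\sum_I(\Pi_I^+-\Pi_I^-)\le\sum_{j\in N}\Big(\frac{12}H+\frac1{2\pi}\int_0^{2\pi}(\chi_j^+-\chi_j^-)\,d\gamma\Big).$$
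For $j\ge1$, the arcsine formula gives $\chi_j^+-\chi_j^-\le C\sqrt h$. For $j=0$, the normalised integral is the fraction of angles with $|\langle c_i,e^{\iota\gamma}\rangle|\le h$. This fraction is at most $h/|c_i|\le C\sqrt g$.

Finally, when $x\in I$, the vector $\mathbf n_i$ is within $4\pi/H$ of the unit vector at the midpoint of $I$. So is $e^{\iota\gamma}$ for every $\gamma\in I$. Weighting the differences in eqn. (18) by these midpoint vectors and summing over $I$ bounds the left side of eqn. (16) by
$$C\big(H\Delta+1/H+\sqrt g\big).$$
Since $H\Delta\le4\sqrt\Delta$ and $1/H\le\sqrt g+\sqrt\Delta$, eqn. (16) follows. ∎

### B. Proof of Proposition 1

Let $\phi(c):=\max\{|c|-2\sqrt{\bar g},0\}$, which is convex and $1$-Lipschitz. On a block $B_m$, write $g:=g_m$ and
$$y_i:=\phi(c_i(t_m)),\qquad y_i^+:=\phi(c_i(t_{m+1})),\qquad Y:=\max_iy_i .$$
Note that $y_0=0$. Choose $g_*$ so small that, for all $g\le g_*$,
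$$(\rho_++1)g\le\sqrt g,\qquad\frac{n\rho_+g}{\pi\rho_-}+\frac{\rho_+\sqrt g}\pi\le1 .$$
The first condition gives $M(t)\le Y+3\sqrt{\bar g}$ on $B_m$.

(a) Suppose first that $|c_i(t_m)|\ge\sqrt g$. By Lemmas 3 and 4, $c_i(t_{m+1})$ is within $E_m$ of
$$c_i+\sum_ja_{ij}(c_j-c_i),\qquad a_{ij}:=g\rho_i\sum_{N\ni j}f_{i,N}\kappa_{ij}^N .$$
The second condition on $g_*$ gives $\sum_ja_{ij}\le1$, so this point is a convex combination of centres. Hence
$$y_i^+\le y_i+\sum_ja_{ij}(y_j-y_i)+E_m. \tag{19}$$
If instead $|c_i(t_m)|<\sqrt g$, then $y_i=y_i^+=0$. In that case eqn. (19) holds for any nonnegative weights.

In both cases $y_i^+\le Y+E_m$. Summing over the blocks proves (a).

(b) Let $M(t_m)\le D$ and $f_{ij}:=\sum_{N\ni j}f_{i,N}$. In the first case above, Lemma 3 gives $a_{ij}\ge g\rho_-\kappa_Df_{ij}$. We reduce $a_{i0}$ to this lower bound, which preserves eqn. (19) because $y_0-y_i\le0$. In the second case, we set every $a_{ij}$ equal to this lower bound.

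A regular block contains disjoint intervals of length $T$ that cover at least half of it, and $k$ varies on it by a factor of at most $2$. Assumption 1 therefore gives $\sum_{i\in\mathcal S,\,j\notin\mathcal S}f_{ij}\ge\delta/4$. Hence there are constants $A,\alpha>0$, depending only on $n,\rho_\pm,\delta$ and $D$, such that
$$\sum_ja_{ij}\le Ag,\qquad\sum_{i\in\mathcal S,\ j\notin\mathcal S}a_{ij}\ge\alpha g\quad\text{for all }\emptyset\ne\mathcal S\subseteq\mathcal V. \tag{20}$$

We use a sum weighted by rank, a device from [16]. Let $\vartheta:=\min\{1/2,\alpha/(4A)\}$ and
$$V(y):=\sum_{r=1}^n\vartheta^{r-1}y_{(r)},\qquad y_{(1)}\ge\dots\ge y_{(n)} .$$
The function $V$ is the maximum of such weighted sums over all orderings of the agents. It is thus monotone, and $Y\le V(y)\le2Y$.

Write $(\mathsf Ly)_i:=\sum_ja_{ij}(y_j-y_i)$ and $z:=y+\mathsf Ly$. If $Ag\le1/2$, then $z_i\ge y_i/2$ for all $i$. Relabel the agents so that $z_1\ge\dots\ge z_n$, and give the target the label $n+1$, with $z_{n+1}=0$. Express each difference $z_j-z_r$ through the consecutive gaps. By eqn. (20),
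$$\begin{aligned}\sum_{r=1}^n\vartheta^{r-1}(\mathsf Lz)_r&=\sum_{l=1}^n(z_l-z_{l+1})\Big(\sum_{j\le l<r\le n}\vartheta^{r-1}a_{rj}-\sum_{r\le l<j}\vartheta^{r-1}a_{rj}\Big)\\&\le\sum_{l=1}^n(z_l-z_{l+1})\,\vartheta^{l-1}(2\vartheta A-\alpha)\,g\\&\le-\tfrac12\alpha\vartheta^{n-1}g\,z_1\le-\tfrac14\alpha\vartheta^{n-1}gY .\end{aligned}$$

Moreover, $\|y-z\|_\infty\le AgY$, so $\|\mathsf L(y-z)\|_\infty\le2A^2g^2Y$. Since $z=y+\mathsf Lz+\mathsf L(y-z)$, we obtain
$$V(z)\le V(y)-\tfrac14\alpha\vartheta^{n-1}gY+4A^2g^2Y .$$
Set $\lambda:=\alpha\vartheta^{n-1}/16$ and
$$g_D:=\min\Big\{g_*,\ \frac1{2A},\ \frac\lambda{2A^2},\ \frac1{2\lambda}\Big\}.$$
For $g\le g_D$, we get $V(z)\le V(y)-2\lambda gY\le(1-\lambda g)V(y)$. By eqn. (19) and monotonicity,
$$V(y^+)\le(1-\lambda g_m)V(y)+2E_m .$$
At $t_{m_0}$ we have $V\le2M(t_{m_0})$. Iterating, and using $M(t)\le V+3\sqrt{\bar g}$ on each block, proves (b). ∎
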